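# How Many Stages and Switches Are Needed to Reproduce a Sequential Allocation Procedure?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Allocation procedures that sample in very different orders can have nearly the same terminal distribution. We ask how few stages, and how few switches between arms, suffice to reproduce the terminal distribution of an *arbitrary* procedure that takes at most $n$ Bernoulli observations. The error allowed is $\varepsilon$ in total variation, simultaneously for all success probabilities in a fixed interval $[\alpha,1-\alpha]$. For two arms we determine the answer up to factors polynomial in $(\log n)/\varepsilon$. With a fixed sample size it is $n^{1/3}$ stages, and the number of switches is itself only such a factor. With optional stopping it is $n^{5/9}$ stages and $n^{1/3}$ switches. The matching lower bounds hold for $\varepsilon\le 1/4$. For four or more arms no exponent below one is possible: for every $\theta<1$ there is an $\varepsilon>0$ at which some procedures require $\Omega(n^\theta)$ stages and switches. For three arms we obtain only lower bounds.

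**Keywords:** adaptive allocation, path counts, group sampling, switching costs, batched bandits, multiparameter optimal stopping

**AMS Classifications:** 62L05, 62L15, 60G40, 90C39

## 1 Introduction

A fully sequential procedure waits for each outcome before deciding where to take the next observation. In a clinical trial this means waiting for every patient, and in an industrial experiment it may mean resetting equipment after every test. Investigators would rather sample in a few stages, with few changes of treatment. The basic question is how much of the power of sequential allocation survives these restrictions.

The question is usually asked one criterion at a time. Hardwick and Stout computed optimal designs with few stages or constrained switching for specified objectives [5, 7]. For the minimax rate of bandit regret, $O(\log\log n)$ stages or switches suffice [1, 11], and the tradeoffs for smaller budgets are known [4, 12]. Hirano and Porter [8] describe the limit distributions attainable with a fixed number of stages. An investigator, however, may have chosen a procedure for its combined power, bias, probability of correct selection and robustness. A substitute should preserve all of these.

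The work of Hardwick and Stout on path induction [6] suggests how to pose this problem. There the probability of a terminal state is written as a path count, which depends only on the procedure, times a path probability, which depends only on the parameters. Evaluations based on terminal states thus see nothing of a procedure except its path counts. One can therefore ask how much adaptivity is needed to produce approximately the same counts.

Fix $0<\alpha\le1/2$. Call a procedure an *$\varepsilon$-copy* of another if their terminal distributions are within $\varepsilon$ in total variation whenever all success probabilities lie in $[\alpha,1-\alpha]$. Every terminal criterion with values in $[0,1]$ then has the same expectation under both, to within $\varepsilon$. A copy is not allowed to take extra observations and discard them. A *run* is a maximal sequence of consecutive observations on one arm, so the number of switches is one less than the number of runs. We prove the following worst-case bounds on the requirements of an $\varepsilon$-copy.

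| Experiment | Runs | Stages |
|---|---|---|
| Two arms, fixed sample size | $\tilde O(1)$ | $\tilde O(n^{1/3})$, $\Omega(n^{1/3})$ |
| Two arms, optional stopping | $\tilde O(n^{1/3})$, $\Omega(n^{1/3})$ | $\tilde O(n^{5/9})$, $\Omega(n^{5/9})$ |
| Three arms | $\Omega(n^{1/3})$ | $\Omega(n^{5/9})$ |
| Four or more arms | $\Omega(n^\theta)$ | $\Omega(n^\theta)$ |

The lower bounds in the first three rows hold for $\varepsilon\le1/4$. In the last row $\theta<1$ is arbitrary and $\varepsilon$ is a positive constant depending on $\theta$. The upper bounds assume nothing about the procedure being copied, which may be randomized and may depend on the entire history.

General approximation theorems for adaptive policies exist under other assumptions. Krylov [9] treats piecewise constant controls of diffusions with regular rewards, and Fu, Li and Xu [3] treat block-adaptive policies for a structured class of dynamic programs. Here the criterion may vary arbitrarily between neighboring states. We know of no earlier bounds of this kind covering all allocation procedures. The excessive functions used below come from multiparameter optimal stopping [10], and averaging their translates is in the spirit of [9]. The four-arm construction borrows the idea of random spot checks from multi-prover proof systems [2].

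Section 2 gives the common tools. Sections 3 and 4 reduce the number of runs when the parameters are known. Section 5 converts runs into stages, allows unknown parameters, and proves the two-arm lower bounds. Section 6 treats four or more arms.

Throughout, $\tilde O$ hides a fixed power of $(\log n)/\varepsilon$. Constants may depend on $\alpha$ and the number of arms, and in Section 6 on $\theta$.

## 2 General Case

The *state* of arm $i$ is $x_i=(s_i,f_i)$, its numbers of successes and failures, and $t_i=s_i+f_i$ is its *count*. The state $z$ of the experiment lists the $x_i$, and its *level* is $\sum t_i$. A procedure with *fixed sample size* ends at level $n$, while one with *optional stopping* ends at any level up to $n$. A *stage* is a sequence of observations whose arms are chosen before any of their outcomes are seen. Stage sizes may depend on earlier outcomes. Bounds on stages and runs hold for every outcome unless they are said to be expectations.

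Copying all procedures reduces to nearly solving all Bayesian design problems.

**Lemma 2.1** *Let $\mathcal C$ be the class of procedures obeying given bounds on stages and runs. Suppose that, for every finitely supported prior with parameters in $[\alpha,1-\alpha]$ and every terminal criterion $C$ with values in $[0,1]$, some member of $\mathcal C$ comes within $\varepsilon$ of the maximal expected value of $C$. Then every procedure has an $\varepsilon$-copy in $\mathcal C$.*

*Proof:* Fix a procedure $\pi$. Consider the game in which one player picks one of the finitely many deterministic $\pi'\in\mathcal C$, the other picks a parameter $p$ and a set $A$ of terminal states, and the first pays $P_p^\pi(A)-P_p^{\pi'}(A)$. Given a finitely supported distribution on pairs $(p,A)$, let $C(z)$ be the posterior probability, at terminal state $z$, that $z\in A$. Path counts cancel in this posterior, so $C$ does not depend on the procedure. The expected payment is $E^\pi C-E^{\pi'}C$, which can be made at most $\varepsilon$. The minimax theorem gives a mixture of the $\pi'$ that pays at most $\varepsilon$ against every $(p,A)$. □

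For the upper bounds we may assume that $n$ is large and $\varepsilon\ge1/n$. Put $L=\lceil\ln n\rceil$ and $\eta=c_0\varepsilon/L^5$, where $c_0>0$ is a small constant.

From here through Section 5.1 there are two arms with *known* success probabilities $q_1,q_2\in[\alpha,1-\alpha]$. Procedures start at a given state $z_0$ of level at most $n$ and take $O(n)$ observations. Each arm has its own sequence of outcomes, shared by all procedures being compared.

For $e=(s,f)\in\mathbb Z^2$, regarded as a displacement of arm $i$ with count $s+f$, define
$$\|e\|=\max\{\,|s+f|,\ (s-q_i(s+f))^2/L^2\,\}.$$
Then $\|e\pm e'\|\le2\|e\|+2\|e'\|$. For $r\ge1$, the set $\{\|e\|\le r\}$ has $O(L\sqrt r)$ points of each count. Also, $r\ge 0$ new observations produce any given displacement with probability $O((r+1)^{-1/2})$.

Call the outcomes *regular* if, among the first $n^2$ on each arm, every stretch of $r$ consecutive outcomes has $\|e\|=r$. By Hoeffding's inequality, irregularity has probability smaller than every fixed power of $1/n$. Such quantities are called *negligible*. All variables in the upper bound proofs are polynomially bounded, so irregular outcomes contribute negligibly to their expectations.

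For a function $F$ on $\mathbb Z^4$, let $T_iF(z)$ be its expectation after one observation on arm $i$. The operators $T_1$ and $T_2$ commute. Call $D_iF=F-T_iF$ the *drop* on arm $i$, and call $F$ *excessive* if $F$, $D_1F$ and $D_2F$ are nonnegative. Sums of translates of excessive functions are excessive. If a procedure samples arm $i_t$ at state $z_t$ and ends at $Z$, then
$$E\sum_t D_{i_t}F(z_t)=F(z_0)-EF(Z).\tag{1}$$
In particular, the expected total drop of an excessive function is at most its supremum.

Switches will be removed by sampling ahead. Designate some points along each arm's sequence as *pauses*, using only that arm's outcomes up to the point. The starting point is always a pause. The *look-ahead version* of $\pi$ simulates $\pi$ on stored outcomes. Whenever $\pi$ requests an outcome that is not yet stored, that arm is sampled up to its next pause.

When $\pi$ ends, each arm stands at the first pause at or after the point reached by $\pi$. The states of the arm from that point up to, but excluding, the pause are *pending*. None of them is a pause. The same final state would result from running $\pi$ and then advancing the arms in turn through their pending states. By (1), the expected loss in $F$ is the expected sum of the drops in this catching up.

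Given a *weight* $d(x)\ge0$ for each state of an arm and a *tolerance* $\delta$, keep a running total of the weights visited on that arm. A *weight pause* occurs at each state whose weight changes $\lfloor\text{total}/\delta\rfloor$. If these are among the pauses, the pending states have total weight less than $\delta$. The number of weight pauses from which the arm has been sampled is at most $1/\delta$ times the total weight of the states from which it has been sampled.

## 3 Fixed Sample Size

The experiment will later be divided into rounds, each of which must advance some arm by a prescribed amount. Given positive integers $G_1,G_2\le n$, let $\mathcal E$ be the set of states $z\ge z_0$ in which some arm $i$ has received at least $G_i$ new observations.

The idea is to end the round with a block of observations on the arm that finishes it. This block blurs that arm's state, so pauses on the other arm can be chosen without knowing it.

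**Theorem 3.1** *Let $U\le1$ be excessive. Let $\pi$ be a deterministic procedure that ends, at $Z$, when some arm $i$ first has $2G_i$ new observations. There is a procedure with $\tilde O(1)$ expected runs that ends at a state $Z'\in\mathcal E$ with $EU(Z')\ge EU(Z)-O(\eta)$.*

*Proof:* Let $h_i=\lfloor\eta G_i\rfloor$, and let $N_i$ be the number of observations that $\pi$ takes on arm $i$. By averaging, there is an integer $c_i\in[G_i,2G_i]$ with $P(c_i\le N_i<c_i+h_i)\le\eta$.

Let $\pi^\circ$ follow $\pi$ until some arm $k$ first has $c_k$ new observations, and then take $h_k$ more on arm $k$, ending at $Z^\circ$. If one afterwards completes $\pi$, the final state is $Z$ except with probability $2\eta$. Since $U$ is excessive, $EU(Z^\circ)\ge EU(Z)-2\eta$.

Let $Y$ be the set of states of arm 2 whose displacement from its starting state has count and norm both equal to $c_2+h_2$. Then $|Y|=O(L\sqrt{G_2})$. Give arm 1 the weights
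$$d(x)=(h_2+1)^{-1/2}\sum_{y\in Y}D_1U(x,y),$$
and treat arm 2 symmetrically. Use weight pauses with tolerance $\eta$, together with a pause after $c_i$ observations on arm $i$. Run the look-ahead version of the first part of $\pi^\circ$, and then take the final $h_k$ observations.

By (1), applied to each $U(\cdot,y)$, the expected total weight is at most $|Y|/\sqrt{h_2+1}=O(L/\sqrt\eta)$. The expected number of runs is therefore $O(L/\eta^{3/2})$.

The final state is $Z^\circ$ with the arm other than $k$ advanced through its pending states. Suppose $k=2$. This event and the pending states are determined by the outcome sequence of arm 1 and the first $c_2$ outcomes of arm 2. Conditional on these, the final state of arm 2 takes each value with probability $O((h_2+1)^{-1/2})$. On regular outcomes it lies in $Y$. Up to a negligible term, the expected loss is thus at most a constant times the expected pending weight, which is less than $\eta$. The case $k=1$ is symmetric. □

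## 4 Stopping Rules

With optional stopping, the exact states of both arms can matter at once. Let $R:\mathbb Z^4\to[0,1]$ be a reward that vanishes above level $n$. Assume that there is an excessive $H\le2$ such that
$$R-T_i^gR\le H-T_i^gH\qquad(i=1,2;\ g\ge1).\tag{2}$$
Section 5.2 reduces arbitrary criteria to rewards of this kind.

### 4.1 Settled States

Let $G$ be the power of two in $[n^{2/3},2n^{2/3})$, and let $g(t)$ be the largest power of two dividing $t$. Arm $i$ is *settled* at $z$ if either $G$ divides $t_i$ or
$$(H-T_i^{g(t_i)}H)(z)>\eta/L .$$
Let $\mathcal A$ be the set of states at which both arms are settled.

Taking $g(t_i)$ observations on an unsettled arm costs at most $\eta/L$ in expected reward, by (2), and at least doubles $g(t_i)$. From any state, $\mathcal A$ is therefore reached in $O(L)$ such moves, at a cost of $O(\eta)$. Define $W$ on $\mathbb Z^4$ by $W=0$ above level $n$ and
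$$W=\max\{R1_{\mathcal A},\,T_1W,\,T_2W\}.$$
Then $W$ is excessive, and $W(z_0)$ is within $O(\eta)$ of the optimal expected value of $R$.

Let $\rho_2(x_1,x_2)$ be the least $\|e\|$ for which arm 2 is settled at $(x_1,x_2+e)$. For an integer $r\ge1$ put
$$Q_r(x_1,x_2)=r^{-3/2}\sum_{\|e\|\le r}D_1W(x_1,x_2+e).$$
Every definition and statement in this section also applies with the arms interchanged. Note that
$$Q_r(x_1,x_2)\le8Q_{4r}(x_1,x_2')\quad\text{if }\|x_2-x_2'\|\le r,\tag{3}$$
and that $Q_r$ is the arm 1 drop of an excessive function bounded by $O(L)$.

**Lemma 4.1** *If $\rho_2(z)\ge r$, then $D_1W(z)\le O(Q_r(z))$ plus a negligible term.*

*Proof:* Outside $\mathcal A$, either $D_1W=0$ or $W=T_2W$. In the latter case $T_1W\ge T_1T_2W$ gives $D_1W\le T_2W-T_2T_1W$. Thus in both cases
$$D_1W\le T_2D_1W.\tag{4}$$
Sampling arm 2 from $z$ with regular outcomes does not reach $\mathcal A$ in fewer than $r$ steps. Iterating (4) gives $D_1W(z)\le T_2^uD_1W(z)$, up to a negligible term, for each $u\le r$. Average over the integers $u\in[r/2,r]$ and use the bound $O(r^{-1/2})$ on binomial probabilities. □

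### 4.2 The Procedure

Each arm $j$ has a *scale* $r_j$, a power of two that is initially $G$. Whenever its scale is set, the arm begins a new *phase*, whose *deadline* is $r_j$ observations ahead on that arm.

Sampling proceeds in *epochs*. Suppose that an epoch begins at $(y_1,y_2)$. Call a state $x$ of arm 1 *exposed* if $\rho_2(x,y_2)<4r_2$, and give it weight $Q_{4r_2}(x,y_2)$. The pauses are the starting point, the deadline, the exposed states, and the weight pauses for a tolerance $\delta$ chosen below.

Run the look-ahead version of a deterministic optimal procedure for $W$, started afresh at $(y_1,y_2)$. The epoch ends as soon as the simulated procedure

- stops,
- has an arm at its deadline, or
- has an arm at an exposed state while the other arm's scale exceeds 1.

In the first case, stop sampling. Otherwise update each arm $j$, using the actual state. If it is at its deadline, its phase *expires* and $r_j$ is reset to $G$. If it is not, but the third condition holds for the other arm, then $r_j$ is halved. The next epoch begins at the actual state.

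**Theorem 4.2** *Under assumption (2), for a suitable $\delta$ this procedure has $\tilde O(n^{1/3})$ expected runs, and its expected reward is within $O(\eta)$ of optimal.*

*Proof:* The procedure takes $O(n)$ observations. We bound the epochs, the loss and the runs in turn, omitting the negligible contributions of irregular outcomes.

*Epochs.* Every epoch but the last causes an expiry or a halving, and each arm has $O(L)$ halvings between expiries. It suffices to count the expiring phases of arm 2. There are $O(n/G)$ of scale $G$.

A phase of scale $r<G$ begins with a halving from $2r$. Its starting state $(x_1,x_2)$ therefore has $\rho_2<2(8r)+2(2r)=20r$. Choose $e$ with $\|e\|<20r$ such that arm 2 is settled at $(x_1,x_2+e)$, and let $t'$ be the count of $x_2+e$. Expiring phases of scale $r$ start at least $r$ observations apart, so each value of $t'$ belongs to $O(1)$ of them. In particular, $O(n/G)$ of them have $t'$ divisible by $G$.

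For the others, put $g=g(t')$ and $u=\max(g,r)$. Expanding $H-T_2^gH$ by (1) shows that the starting state satisfies
$$\sum_{\|e'\|\le42u}D_2H(x_1,x_2+e')\ge\frac{\eta}{2L}.\tag{5}$$
Divide the counts of arm 2 into blocks of length $u$. Call a block *active* if the procedure visits a state satisfying (5) with $t_2$ in that block. For fixed $r$ and $g$, a block contains the starts of $O(1)$ of the phases being counted. This is clear if $g\le r$, and if $g>r$ there are only $O(1)$ possible values of $t'$.

We claim that the expected number of active blocks is $O(L^2\sqrt u/\eta)$. Consider only blocks whose indices lie in one residue class modulo 100. An auxiliary procedure imitates ours, except that when such a block first becomes active it immediately takes and stores $84u+1$ observations on arm 2. It is back in step before the next such block.

Let $e_k$ be the displacement after $k$ of these observations. Every $e'$ in (5) equals $e_k+v$ for some $0\le k\le84u$ and some $v$ of count $-42u$ with $\|v\|\le252u$. There are $O(L\sqrt u)$ such $v$. Hence the excessive function $\sum_vH(x_1,x_2+v)$ is bounded by $O(L\sqrt u)$, and its drops during these observations total at least $\eta/(2L)$. Equation (1) proves the claim.

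Summing over $r$ and $g$, the expected number of epochs is at most a bound
$$K=O\big(L^2n/G+L^5\sqrt G/\eta\big)=\tilde O(n^{1/3})$$
that does not depend on $\delta$. Take $\delta=\eta/K$.

*Loss.* The simulated procedure incurs no drop in $W$, so the only loss in an epoch comes from catching up. A pending state $x$ of arm 1 is not exposed, and every state $x_2$ of arm 2 during the epoch has $\|x_2-y_2\|\le r_2$. Thus $\rho_2(x,x_2)\ge r_2$. By Lemma 4.1 and (3), $D_1W(x,x_2)$ is at most a constant times the weight of $x$. The same holds for arm 2. Each epoch therefore loses $O(\delta)$, for an expected total of $O(\eta)$.

If the simulated procedure stops in $\mathcal A$, both arms are exposed, nothing is pending, and $R=W$ at the actual final state. If it stops outside $\mathcal A$, then $W=0$ there and at all later states. In either case the reward received is at least the final value of $W$.

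*Runs.* If either scale is 1, an epoch has at most three runs. Otherwise no exposed state is sampled from during the epoch, so its number of runs is at most 2 plus the number of weight pauses sampled from. By (3), the weight of a state from which arm 1 is sampled is at most $8Q_{16r_2}$ evaluated at the actual state. Applying (1) for each of the $O(L)$ scales, the expected total weight over all epochs is $O(L^2)$. The expected number of runs is $O(K+L^2/\delta)=\tilde O(n^{1/3})$. □

## 5 Staged Allocations

### 5.1 From Runs to Stages

A run is still sequential, since each outcome is examined to decide whether the run should end. However, an optimal run ends on entering a fixed set, and close examination is needed only near that set. A random walk cannot often be near a set without entering it.

**Lemma 5.1** *Let $R:\mathbb Z^4\to[0,1]$ vanish above level $n$, and let a procedure have at most $J\ge1$ expected runs. At a loss of $O(\eta)$ in expected reward, it can be replaced by one that never exceeds level $n$ and has $\tilde O(J)$ runs and $\tilde O(n^{1/3}J^{2/3})$ stages.*

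*Proof:* Stopping after $J'=\lceil J/\eta\rceil$ runs loses at most $\eta$. By backward induction, among procedures with at most $J'$ runs there is an optimal one that does not exceed level $n$ and whose decisions depend only on the state, the current arm and the number of runs so far. Each of its runs ends at the first time $\tau$ that the state $X_t$ of the sampled arm enters a set $A$. This set is fixed at the start of the run and contains all states that would bring the experiment to level $n$.

Write $\operatorname{dist}(x)=\min_{y\in A}\|y-x\|$. At $x\notin A$, take a stage whose size $g$ is the largest power of two not exceeding $\max(1,\operatorname{dist}(x))$. This never goes beyond level $n$, and on regular outcomes it never passes over a point of $A$. If a point is passed over, stop.

On regular outcomes, a stage of size $g$ accounts for $g$ times $t<\tau$ at which $\operatorname{dist}(X_t)<6g$. Put $u=L^4g$. We claim that for $t\ge u$, up to a negligible term,
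$$P\big(t<\tau,\ \operatorname{dist}(X_t)<6g\big)\le O(L\sqrt g)\,P(t-u<\tau<t+6g).\tag{6}$$

Condition on the walk through time $t-u$, with $\tau>t-u$, and let the walk continue past $\tau$. Let $S$ consist of the values $x$ of $X_t$ that have $\operatorname{dist}(x)<6g$ and lie within $L\sqrt u$ successes of the conditional mean. Choose a maximal $S'\subseteq S$ whose elements differ by more than $10L\sqrt g$ successes. For each $x\in S'$ choose $y(x)\in A$ with $\|y(x)-x\|<6g$. A regular walk through $y(x)$ has $X_t$ within $5L\sqrt g$ successes of $x$. The events of passing through $y(x)$, for different $x\in S'$, are therefore disjoint on regular outcomes, and each implies $\tau<t+6g$.

By Stirling's formula, the probability of $vq+b$ successes in $v$ trials is $\Theta(v^{-1/2}e^{-vI(q+b/v)})$ in the range needed here, where $I$ is relative entropy with respect to the arm's success probability $q$. For $v=u+O(g)$ and $b=O(L\sqrt u)$, the exponent has partial derivatives $O(L/\sqrt u)$ in $b$ and $O(L^2/u)$ in $v$. Changing $b$ by $O(L\sqrt g)$ and $v$ by $O(g)$ thus changes the probability by a bounded factor. Consequently the elements of $S$ within $10L\sqrt g$ successes of $x$ have total probability $O(L\sqrt g)$ times that of passing through $y(x)$. Summing over $S'$ proves (6).

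Sum (6) over $t$, add $u$ for the initial times, and divide by $g$. This shows that a run has $O(L^5\sqrt g)$ expected stages of size $g$. There are also at most $n/g$ such stages in the whole experiment. The expected number of stages is therefore
$$O\Big(\sum_{g=1,2,4,\ldots}\min\{n/g,\ J'L^5\sqrt g\}\Big)=\tilde O(n^{1/3}J^{2/3}).$$
Stopping after $1/\eta$ times this many stages loses at most $\eta$. □

### 5.2 Unknown Success Probabilities

To remove the assumption that the parameters are known, we use rounds that are short compared with the data already collected. Within a round, the likelihood ratio between the true and the estimated parameters is bounded with overwhelming probability. It can then be absorbed into the reward.

**Theorem 5.2** *For two Bernoulli arms with success probabilities in $[\alpha,1-\alpha]$, and for $0<\varepsilon<1$, every procedure has an $\varepsilon$-copy that satisfies both bounds in the appropriate row:*

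| | Runs | Stages |
|---|---|---|
| Fixed sample size | $\tilde O(1)$ | $\tilde O(n^{1/3})$ |
| Optional stopping | $\tilde O(n^{1/3})$ | $\tilde O(n^{5/9})$ |

*Proof:* Fix a prior and a criterion $C$ as in Lemma 2.1. For a fixed sample size, let $V_n(z)$ be the optimal Bayes value from $z$. For optional stopping, let $V_m(z)$ be this value when sampling must end by level $m$. Set $V_m=0$ above level $m$. Our procedure maintains a horizon $m$, initially $n$.

Suppose that a round begins at $z_0$, with $\nu$ observations remaining before the horizon. If $\nu<8$, finish optimally. Otherwise put
$$G_i=\min\{\lfloor\nu/8\rfloor,\ \lceil(t_i+1)/L^4\rceil\},$$
and let $q_i$ be the point of $[\alpha,1-\alpha]$ nearest to $s_i/t_i$, with $q_i=1/2$ if $t_i=0$. For $z\ge z_0$, let $\Lambda_p(z)$ be the likelihood ratio of $p$ to $q$ for the new observations. Let $\Lambda(z)$ be its mean under the posterior at $z_0$. For a constant $\kappa$ chosen below, define
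$$U_m(z)=\min\{\Lambda(z)V_m(z)/\kappa,\ 1\}\quad(z\ge z_0),$$
and $U_m=1$ elsewhere. Multiplication by $\Lambda$ converts Bayesian expectations into expectations under $q$, so $U_m$ is excessive under $q$.

For a fixed sample size, let $R=U_n1_{\mathcal E}$. For optional stopping, let $m'$ be the level $\lfloor\nu/2\rfloor$ above that of $z_0$, and let
$$R=\max\{U_m1_{\mathcal E},\ U_{m'}1_{\{z\ge z_0\}}\}.$$
Both sets in this formula are closed under further sampling, so (2) holds with $H=U_m+U_{m'}$.

Follow a deterministic Bayes-optimal procedure until it stops or some arm $i$ has $2G_i$ new observations, and call the resulting state $Z$. Either $Z\in\mathcal E$, or the procedure has stopped by level $m'$ and $V_{m'}(Z)=V_m(Z)$. Hence
$$\kappa E_qR(Z)\ge\kappa E_qU_m(Z)\ge V_m(z_0)-E_q(\Lambda(Z)-\kappa)^+.\tag{7}$$

Let $Z^*$ be the state after $2G_i$ new observations on each arm $i$. Since $\Lambda$ is a martingale under $q$, convexity bounds the last term of (7) by the posterior mean of $P_p(\Lambda_p(Z^*)>\kappa)$. If $\sigma_i$ is the number of new successes on arm $i$ at $Z^*$, then $\ln x\le x-1$ gives
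$$\ln\Lambda_p(Z^*)\le\sum_i\frac{(p_i-q_i)(\sigma_i-2G_iq_i)}{q_i(1-q_i)}.$$
A term with $G_i=1$ is bounded. Otherwise $G_i=O(t_i/L^4)$. If the outcomes are regular for the true $p$, then $|p_i-q_i|\le L/\sqrt{t_i}$, and the term is $O(L^2\sqrt{G_i/t_i}+L^2G_i/t_i)=O(1)$. For a large enough constant $\kappa$, the last term of (7) therefore has negligible expectation over the history.

Apply Theorem 3.1 or Theorem 4.2, followed by Lemma 5.1, and use the resulting procedure for this round. If it ends with $R>0$, continue with the horizon whose term attains $R$. If it ends with $R=0$, stop, first completing the sample in one stage if necessary. The Bayesian expectation of the value carried forward is at least $\kappa E_qR$. By (7), the round loses $O(\eta)$ in expectation.

Each round that is followed by another either reduces $\nu$ by a constant factor or multiplies some $t_i+1$ by at least $1+L^{-4}$. There are thus $O(L^5)$ rounds, which gives the stated bounds on runs and stages. The total loss is at most $\varepsilon$ when $c_0$ is small, and Lemma 2.1 completes the proof. □

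### 5.3 Lower Bounds

In all of the lower bounds, every success probability is $1/2$. If $S$ is binomial with $u$ trials, Fourier inversion and the inequality $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ give
$$|M\,P(S\equiv c\bmod M)-1|\le2\sum_{j\ge1}e^{-\pi^2j^2u/(2M^2)}.\tag{8}$$
The right side is less than $0.02$ when $u\ge M^2$. So every $M^2$ observations supply a nearly uniform new residue.

**Theorem 5.3** *Let $\varepsilon\le1/4$. There is a two-arm procedure with fixed sample size all of whose $\varepsilon$-copies need $\Omega(n^{1/3})$ stages. There is a two-arm procedure with optional stopping all of whose $\varepsilon$-copies need $\Omega(n^{5/9})$ stages and $\Omega(n^{1/3})$ runs. The latter bounds also hold for three arms, even with fixed sample size.*

*Proof:* In both constructions, the observations on each arm are divided into *units* of length $u=m^2$. A unit is *inspected* if the stage that requests its first observation requests nothing from a later unit of that arm. This is decided before any outcome in the unit is seen. Each stage inspects at most one unit per arm, and an arm's last unit is always inspected.

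*Fixed sample size.* Let $m=\lfloor n^{1/3}\rfloor$. Call a terminal state *good* if $t_1$ is a positive multiple of $u$ and $m$ divides $s_1$. Sample arm 1 until this happens or the sample is exhausted, and give the remainder to arm 2. By (8), the result is good with probability at least $1-e^{-0.98}>0.62$. With $k$ stages the probability is at most $1.02k/m$, so a copy has $k=\Omega(m)$.

*Optional stopping.* Let $w=\lfloor(n/3)^{1/9}\rfloor$, $m=w^2$, $M=w^3$ and $G=mu=M^2$. Now a state is *good* if $t_1$ is a positive multiple of $u$, $j=\lceil t_1/G\rceil$ is at most $M$, and
$$t_1+t_2=3jG,\qquad m\mid s_1,\qquad M\mid s_1+s_2.$$
These conditions imply $u\mid t_2$, $m\mid s_2$ and $j=\lfloor t_2/(2G)\rfloor$.

For $j=1,\dots,M$, search the $m$ multiples of $u$ in $((j-1)G,jG]$ for a count $t_1$ at which $m\mid s_1$. At the first one found, bring arm 2 to count $3jG-t_1$, which takes at least $G$ new observations. Stop if the state is good, and otherwise go on to the next $j$. By (8), each $j$ succeeds with conditional probability at least $0.6/M$. The overall probability exceeds $0.45$.

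Now consider a procedure with at most $k$ stages and $J$ runs. Use its look-ahead version with pauses at the ends of units. This preserves good terminal states and adds no runs. Let $S_t$ count the successes among the first $t$ observations on both arms together, continuing with fair coins after termination. This is an ordinary binomial walk, whatever the procedure does.

Suppose the terminal state is good, and let the last unit of the arm that finishes first be the $b$th unit taken. Its arm and count determine $j$, and $\Delta=3jG-bu$ is at least $u$. The unit is inspected and is followed by a switch. Moreover, the following event $E_{b,j}$ occurs: $m$ divides that arm's number of successes after the unit, and $M$ divides $S_{3jG}$.

Fix a small constant $\delta>0$. If $\Delta\ge\delta G$, then given the first $b$ units, $M$ divides $S_{3jG}$ with probability $O(1/(M\sqrt\delta))$. Summing over inspected units, or alternatively over switches, these cases contribute
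$$O\Big(\frac{\min\{k/m,\,J\}}{M\sqrt\delta}\Big).\tag{9}$$

There are at most $\delta mM$ pairs $(b,j)$ with $u\le\Delta<\delta G$. Fix one. Let $\beta_t$ be the binomial mass function for $t$ trials, and let $\phi(x)$ be the probability that $M$ divides $x$ plus a binomial variable with $\Delta$ trials. Given the past, $E_{b,j}$ confines the number of successes in unit $b$ to one residue class modulo $m$. Partitioning the integers into intervals $I$ of length $m$ gives
$$P(E_{b,j})\le\sum_I\Big(\max_I\beta_u\Big)\,E\max_{y\in I}\phi(S_{(b-1)u}+y).$$
By unimodality, $\sum_I\max_I\beta_u\le1/m+2\max\beta_u=O(1/m)$. Since $(b-1)u\ge G$, (8) and unimodality bound each expectation by
$$\frac{1.02}{M}\sum_{v\in\mathbb Z}\max_{y\in I}\beta_\Delta(v-y)\le\frac{1.02}{M}\,(1+2m\max\beta_\Delta)=O(1/M).$$
These pairs therefore contribute $O(\delta)$ in all.

A copy must be good with probability at least $0.2$. For small $\delta$, (9) then forces $k=\Omega(mM)=\Omega(n^{5/9})$ and $J=\Omega(M)=\Omega(n^{1/3})$.

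*Three arms.* Give the unused observations to the third arm. In the lower bound its outcomes are merely independent randomization. □

## 6 Four or More Arms

With four arms, searches can be nested to any depth. A terminal state can record rare events on three arms while the fourth absorbs the unused observations. A random check then selects part of this record to be kept, which frees an arm for the next search.

### 6.1 A Game with Symbols

Call arm 0 the *hub* and arms 1, 2, 3 the *leaves*. Below, $i,j,k$ always denote the three leaves in some order. Each arm starts at position 0 and is moved one position at a time. At each positive position it shows an independent uniform *symbol* $\xi=(\xi',\xi'')\in\mathbb Z_M^2$, where $M$ is prime. The number of ranks used below is fixed, and $o(1)$ refers to $M\to\infty$.

Set $\gamma_1=6$, $N_1=1$, and
$$\lambda_\ell=\gamma_\ell/300,\qquad \gamma_{\ell+1}=\gamma_\ell^2/2000,\qquad K_\ell=\lceil\lambda_\ell M\rceil,\qquad N_{\ell+1}=2K_\ell N_\ell .$$
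The *windows of rank $\ell$* are the consecutive blocks of $N_\ell$ positive positions. Each half of a window of rank $\ell+1$ thus consists of $K_\ell$ windows of rank $\ell$.

Leaf $k$ makes a *draw of rank $\ell$* when a move, of either the hub or that leaf, puts the two at mirror-image positions of the same window of rank $\ell$. This happens at most once per leaf and window. Let
$$\varphi_{\ell k}(\xi)=\xi'+(3\ell+k)\xi''.$$
The draw *wins*, and *names* leaf $i\ne k$, if $\varphi_{\ell k}(\xi_0+\xi_k)=i$. The move reveals a new symbol, so each of the two possible names has conditional probability $1/M$. For large $M$, distinct forms $\varphi_{\ell k}$ of a uniform symbol are pairwise independent.

Let $B^\ell_{ki}$ indicate that the hub and leaf $k$ currently stand at a winning draw of rank $\ell$ naming $i$. When the hub is at a positive position, define $w^1_{ki}=1$ and
$$w^{\ell+1}_{ki}=\begin{cases}\max\{B^\ell_{ij},\ w^\ell_{ji}/2\}&\text{if the hub is in the first half of its window of rank }\ell+1,\\[2pt] 1/2&\text{if it is in the second half.}\end{cases}\tag{10}$$
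By induction, $w^\ell_{ki}$ lies in $[0,1]$ and depends only on the hub and leaf $i$. It is at least a *base value* determined by the hub's position, and equals that value unless leaf $i$ stands at a winning draw of rank below $\ell$.

The *payoff* of a draw of rank $\ell$ by leaf $k$ is $w^\ell_{ki}+w^\ell_{kj}$. If the draw wins and names $i$, its *prize* is $w^\ell_{ki}$. Both are evaluated at the moment of the draw.

**Lemma 6.1** *Uniformly over strategies, the draws of rank $\ell$ in the first $K_\ell$ windows satisfy the following.*

*(a) The expected total prize is $1/M$ times the expected total payoff, plus $o(1)$.*

*(b) With probability $1-o(1)$, after each win the corresponding $w^\ell_{ki}$ remains at most the prize until the hub moves.*

*(c) The expected number of pairs of wins is at most $18\lambda_\ell^2+o(1)$.*

*Proof:* If a draw is caused by a move of leaf $k$, then $w^\ell_{ki}$ and $w^\ell_{kj}$ are known beforehand, and the expected prize is exactly $1/M$ times the payoff. If it is caused by a move of the hub, then $w^\ell_{ki}$ differs from its base value with probability $O(1/M)$. By pairwise independence, the probability that it differs and $i$ is also named is $O(1/M^2)$. The error is therefore $O(1/M^2)$ for each of at most $3K_\ell$ draws, proving (a).

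For the quantity in (b) to exceed the prize, leaf $i$ must win a new draw of lower rank while the hub stays fixed. There are fewer than $\ell$ such draws, so this has probability $O(1/M)$. The expected number of wins of rank $\ell$ is $O(1)$, proving (b).

Any two of the $3K_\ell$ possible draws both win with probability at most $4/M^2$, by pairwise independence if they occur on the same move. This proves (c). □

Consider the game played on the first window of rank $\ell$, in which a strategy receives the payoffs of its draws of rank $\ell$ and is charged $c$ for each draw of rank 1 in the window. Let $v_\ell(c)$ be its value.

The moves that any strategy makes within one window form a randomized strategy for this game, since symbols outside the window are independent of those inside it. Thus, if $F$ is the number of draws of rank 1 in the first $K_\ell$ windows of rank $\ell$, Lemma 6.1(a) gives
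$$E(\text{total prize})\le\lambda_\ell v_\ell(c)+\frac cM\,EF+o(1).\tag{11}$$

When $c=0$ there is an optimal strategy that ends with all arms at the last position of the window. Indeed, moving an arm beyond the window cannot increase a payoff, and additional draws do no harm. Using this strategy in each window in turn, parts (a) and (c) give
$$E(\text{first prize})\ge\lambda_\ell v_\ell(0)-18\lambda_\ell^2-o(1),\tag{12}$$
where the first prize is 0 if there is no win.

**Lemma 6.2** *Let $c_\ell=2(2M)^{1-\ell}$. For each $\ell$ and all large $M$, $v_\ell(0)-v_\ell(c_\ell)\ge\gamma_\ell$.*

*Proof:* We have $v_1(0)=6$ and $v_1(2)=0$. Assume the result for $\ell$, write $\lambda=\lambda_\ell$, and consider the game of rank $\ell+1$. A "win" will mean a win of rank $\ell$ in the first half of its window.

There are at most three draws of rank $\ell+1$, each paying at most 2. If there is no win, (10) shows that each pays at most 1. If there is exactly one win, by $j$ naming $i$, then only the draw by $k$ can pay more than 1. It must then occur before the hub moves, and it pays $1+w^\ell_{ji}/2$. Lemma 6.1(b),(c) and (11) give
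$$v_{\ell+1}(c_{\ell+1})\le3+\tfrac12\lambda v_\ell(c_\ell)+54\lambda^2+o(1).$$

For a lower bound at $c=0$, follow the strategy in (12) until the first win, say by $j$ naming $i$. Move leaf $k$ to the hub's mirror image of rank $\ell+1$, receiving at least 1 plus half the prize. Move leaf $i$ to position 1 if it is still at 0, and then move the hub to the end of the window. The other two draws occur with the hub in the second half, and pay 1 each. If there was no win, moving the hub into the second half gives three draws paying 1 each. Hence
$$v_{\ell+1}(0)\ge3+\tfrac12\lambda v_\ell(0)-9\lambda^2-o(1).$$
The difference is at least $\lambda\gamma_\ell/2-63\lambda^2-o(1)$, which exceeds $\gamma_\ell^2/2000$ for large $M$. □

### 6.2 Bernoulli Arms

It remains to produce the symbols from coin tosses, and to record a prize in the terminal state.

**Theorem 6.3** *Fix any number $a\ge4$ of Bernoulli arms. For every $\theta<1$ there is an $\varepsilon>0$ such that, for all large $n$, some procedure with fixed sample size $n$ has the property that all of its $\varepsilon$-copies need $\Omega(n^\theta)$ runs and $\Omega(n^\theta)$ stages. This holds even if agreement is required only when all success probabilities are $1/2$.*

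*Proof:* Choose $\ell$ with $\ell/(\ell+5)\ge\theta$. Put $u=M^5$, where $M$ is the largest prime for which $4uK_\ell N_\ell\le n$. By Bertrand's postulate, $M=\Theta(n^{1/(\ell+5)})$.

Let one position stand for $u$ observations. Let the symbol be the two base-$M$ digits of the arm's number of successes modulo $M^2$. By (8) with modulus $M^2$, the symbols at the first $n$ positions of the four arms are jointly within $o(1)$, in total variation, of independent uniform symbols. The individual outcomes within a position, given the change in residue, can be generated by independent randomization. So can the outcomes on any additional arms.

Define the criterion $C$ as the maximum of $B^\ell_{ki}w^\ell_{ki}$ over those pairs $k\ne i$ for which the counts on the hub and on leaves $k$ and $i$ are multiples of $u$. Set $C=0$ if there is no such pair, or if the hub is not in one of the first $K_\ell$ windows of rank $\ell$.

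Let $\pi$ follow the strategy in (12) until the first win, by $k$ naming $i$, and then give all remaining observations to leaf $j$. If there is no win, it completes the sample arbitrarily. Then
$$E^\pi C\ge\lambda_\ell v_\ell(0)-18\lambda_\ell^2-o(1).$$

Let $\pi'$ have at most $J$ runs. Its look-ahead version, with pauses at multiples of $u$, is a strategy in the symbol game with at most $J$ runs. A draw of rank 1 requires a leaf and the hub to occupy the same position, so each run causes at most three such draws. By Lemma 6.1(b) and (11),
$$E^{\pi'}C\le\lambda_\ell v_\ell(c_\ell)+3Jc_\ell/M+o(1).$$
Lemma 6.2 now gives
$$E^\pi C-E^{\pi'}C\ge0.94\,\lambda_\ell\gamma_\ell-3Jc_\ell/M-o(1).$$
For $\varepsilon=\lambda_\ell\gamma_\ell/2$, an $\varepsilon$-copy must therefore have $J=\Omega(M^\ell)=\Omega(n^\theta)$. Finally, the observations within a stage can be sorted by arm, so that each stage contributes at most $a$ runs. The bound on stages follows. □

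## 7 Final Remarks

For two arms and a fixed sample size, with success probabilities bounded away from 0 and 1, frequent switching is never needed to attain the terminal distribution of a procedure to fixed accuracy. A single procedure with polylogarithmically many switches matches all of its bounded terminal criteria at once. A stopping rule or a third arm destroys this property. With four arms, no bound of the form $f(\varepsilon)n^\theta$ with $\theta<1$ holds for either stages or switches. Any such guarantee for four arms must therefore use special properties of the procedure or the criterion.

These results determine exponents rather than practical stage sizes. The logarithmic factors are large, and the copies are obtained through the minimax theorem, with no efficient algorithm claimed. A criterion with range $n$, such as the number of successes, is matched only to within $\varepsilon n$. The procedures in the lower bounds were built to be difficult, and familiar ones may need far fewer stages.

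The main case left open is that of three arms, where the stage exponent lies between $5/9$ and $1$. Inequality (4) uses the fact that there is only one alternative to sampling a given arm, while the recursion (10) needs a hub and three leaves. It is also open whether the upper bounds extend to $\alpha=0$, and whether one value of $\varepsilon$ can serve for every $\theta$ in Theorem 6.3.
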